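# When Are Deep Learning Based Residuals Optimal? Minimax Estimation of the Error Covariance in Non-linear Index Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate for estimating the error covariance of asset returns when each return is an unknown function of a few unknown non-linear indices of the observed factors. The result covers every number of factors and every smoothness of the indices and links, up to logarithms. For links that are at most Lipschitz it is exact, apart from one critical value. Below a critical smoothness of the indices, the index structure is of no help. Above it new exponents appear, and in an explicit region no bias correction can improve on deep learning residuals. The lower bound rests on a solution of the minimax detection problem for chirps with an unknown smooth phase.

## 1 Introduction

The risk model of a large portfolio is built from residuals. Returns are regressed on a few observed factors, and the covariance of what remains is thresholded and inverted (Fan, Liao and Mincheva, 2011). Because returns respond to factors in non-linear ways, Caner and Daniele (2022) replace the linear regression by a deep neural network. Their results rest on one bound: the residual covariance differs from the infeasible sample covariance of the errors by at most the square root of the regression risk. The case for deep networks is that they exploit a composite form of the regression function (Schmidt-Hieber, 2020). Two questions are left open. Does a composite form make the error covariance easier to estimate? And are deep learning residuals the right way to estimate it?

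In this paper, we answer both questions for the basic composite model. The conditional mean of each return is $g(h(X))$. Here $X$ holds $d$ factors, $h$ consists of $m\le d$ indices of smoothness $\beta$, and the link $g$ has smoothness $\gamma$. Every index may depend on every factor. The case $m=1$ is the model of Juditsky, Lepski and Tsybakov (2009).

Our first contribution is the minimax rate. It has a phase transition at
$$\beta_c=\max\{2,\ \gamma,\ d/(d-m)\},$$
with $\beta_c=\infty$ if $m=d$. For $\beta\le\beta_c$ the problem is as hard as over the whole Hölder ball in $d$ variables that contains the model. A series estimator that ignores the indices is then optimal, even where the indices speed up estimation of the regression function by a power of $n$. For $\beta>\beta_c$ the structure helps, and we construct an estimator that uses it fully.

Our second contribution identifies when deep learning residuals reproduce the infeasible sample covariance at the optimal rate. This happens exactly when $\gamma\le1$ and $2\le\beta\le d/m$. In that region a quadratic functional is no easier than the regression function itself. This contrasts with Hölder classes, where bias correction halves the smoothness needed for root-$n$ estimation. With one index and a Lipschitz link, the root-$n$ threshold is $\beta=d/4$ for up to three factors and $\beta=d/2$ for five or more.

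Our third contribution is the tool behind the lower bounds. We find the minimax detection threshold for a chirp $e^{\mathrm i\nu\varphi(x)}$ with an unknown Hölder phase $\varphi$, in every dimension. Candès, Charlton and Helgason (2008) proposed tests for such signals in one dimension. Arias-Castro, Candès, Helgason and Zeitouni (2008) studied lower bounds in graph models motivated by them, using the unpredictable paths of Benjamini, Pemantle and Peres (1998). We need a counterpart of an unpredictable path that is a smooth surface, and we build one by randomizing slopes at all scales. We are not aware of an earlier sharp lower bound for the chirp class itself.

Quadratic functionals and variances over Hölder classes are studied by Bickel and Ritov (1988), Robins et al. (2008), Wang et al. (2008) and Shen et al. (2020). Aronow and Lopatto (2026) show that a rough unknown design can slow the classical rate. Balakrishnan, Kennedy and Wasserman (2023), Gu et al. (2026) and Hu and Simchi-Levi (2026) determine what is possible when only the accuracy of a black-box learner is known. Their lower bounds do not apply to a composite class, since the perturbed functions need not be composite. For our upper bound we borrow from Baraud and Birgé (2014) the idea of composing linear spaces with a net of inner functions. From Baraud, Huet and Laurent (2003) we borrow the simultaneous use of many chi-square statistics.

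Section 2 presents the model and analyzes deep learning residuals. Section 3 gives the optimal estimators. Section 4 contains the chirp result and the main theorem, and Section 5 treats deeper compositions. Section 6 concludes. All proofs are in the Appendix.

## 2 Non-linear Index Factor Models

### 2.1 The Model

For assets $j=1,\dots,J$ and periods $i=1,\dots,n$, let
$$Y_{j,i}=f_j(X_i)+u_{j,i},\qquad X_i\in[0,1]^d. \tag{1}$$
We write $\mathcal C^\beta(K)$ for the Hölder ball of radius $K$ as defined in Schmidt-Hieber (2020), so that $\beta=1$ means Lipschitz. Fix integers $1\le m\le d$ and numbers $\beta,\gamma,K>0$.

**Assumption 1.** Each $f_j$ belongs to the class $\mathcal G$ of functions $g\circ h$, where $h:[0,1]^d\to[-2,2]^m$ has components in $\mathcal C^\beta(K)$ and $g:[-2,2]^m\to\mathbb R$ is in $\mathcal C^\gamma(K)$. Both $g$ and $h$ may vary with $j$.

**Assumption 2.** The vectors $u_i=(u_{1,i},\dots,u_{J,i})'$ are iid with mean zero and covariance $\Sigma_u=(\sigma_{j,k})$. They are independent of $(X_1,\dots,X_n)$, and $\max_j\|u_{j,i}\|_{\psi_2}\le K$.

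The infeasible sample covariance is $S_u=(s_{j,k})=n^{-1}\sum_iu_iu_i'$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{l_2}$ is the spectral norm. Positive constants $c,C$ depend only on the parameters of the class and may change from line to line.

### 2.2 Deep Learning Based Residuals

The minimax squared error for the regression function is, up to logarithms,
$$\phi_n=n^{-2/(2+D)},\qquad D=\max\Big\{\frac{d}{\beta(\gamma\wedge1)},\ \frac m\gamma\Big\}.$$
Lemma 5 and the proof of Theorem 1 of Schmidt-Hieber (2020) provide a class $\mathcal N_n$ of sparse ReLU networks, with depth of order $\log n$, such that
$$\sup_{f\in\mathcal G}\inf_{\tilde f\in\mathcal N_n}\|\tilde f-f\|_\infty^2\le C\phi_n,\qquad \log N(1/n,\mathcal N_n,\|\cdot\|_\infty)\le Cn\phi_n\log^3n. \tag{2}$$
Here $N(\cdot)$ denotes the covering number. Let $\hat f_j$ be a least squares fit over $\mathcal N_n$. Let $\hat\Sigma_u^{DL}=n^{-1}\sum_i\hat u_i\hat u_i'$ be the covariance of its residuals.

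**Proposition 1.** *Under Assumptions 1 and 2, for $1\le t\le\sqrt n$, with probability at least $1-CJ^2e^{-t}$,*
$$\|\hat\Sigma_u^{DL}-S_u\|_\infty\le C(\phi_n\log^3n+t/n).$$

Thus the residual covariance inherits the regression risk rather than its square root. This follows from a standard argument and serves as our benchmark. Held-out residuals cannot do better in the worst case, whichever learner produces them. Their mean square has bias $E\|\hat f_j-f_j\|_2^2$. For uniform factors, Gaussian errors and large $K$, this bias is at least $c\phi_n$ for some $f_j\in\mathcal G$, by Theorem 3 of Schmidt-Hieber (2020).

## 3 Covariance and Precision Matrix Estimate for Errors

Define
$$A_1=\frac{d}{2\min(\beta,\gamma,\beta\gamma)},\qquad A_2=\max\Big\{\frac d{2\beta},\ \frac d{\beta\gamma},\ \frac{m+d/\beta}{2\gamma}\Big\},$$
and set
$$A=\min(A_1,A_2),\qquad \rho_n=n^{-2/(2+A)}. \tag{3}$$
Comparing terms shows that $A=A_1$ if and only if $\beta\le\beta_c$. It also shows that $A=\max\{d/(2\beta),\ \tau/\gamma\}$, where $\tau$ is given by the following table.

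| Smoothness of the indices | $\tau$ |
|---|---|
| $\beta\le1$ | $d/(2\beta)$ |
| $1\le\beta\le2$ | $d/2$ |
| $2<\beta\le d/m$ | $d/\beta$ |
| $\beta>\max(2,d/m)$ | $\min(d,\ m+d/\beta)/2$ |

Let $\ell_n=1$ if $\gamma\le1$ or $\beta\le\beta_c$, and let $\ell_n=\log^Cn$ otherwise.

Appendix A constructs a finite collection $\mathcal V$ of linear spaces of functions. For $\beta\le\beta_c$ it consists of one space of piecewise polynomials. For $V\in\mathcal V$, let $P_V$ be the projection of $\mathbb R^n$ onto the values of $V$ at the sample points. With $Y_j=(Y_{j,1},\dots,Y_{j,n})'$, define
$$\hat v(Y)=\min_{V\in\mathcal V}\frac{\|(I-P_V)Y\|^2}{n-\operatorname{rank}P_V},\qquad \hat\sigma_{j,k}=\frac{\hat v(Y_j+Y_k)-\hat v(Y_j-Y_k)}4. \tag{4}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $n$ be sufficiently large, and let $1\le t\le\sqrt n$. Each of the following bounds holds with probability at least $1-CJ^2e^{-t}$.*

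*(i) If $A<2$, then for any joint law of $X_1,\dots,X_n$ the estimator (4) satisfies*
$$\|\hat\Sigma_u-S_u\|_\infty\le Ct\ell_n\rho_n.$$

*(ii) For every $A$, if the $X_i$ are iid with a known law, there is an estimator, depending on $t$, with*
$$\|\hat\Sigma_u-\Sigma_u\|_\infty\le\omega_n:=C\big(\sqrt{t/n}+t\ell_n\rho_n\big).$$

By Bernstein's inequality the bound $\omega_n$ also holds in case (i). Let $s_n$ be the largest number of nonzero entries in a row of $\Sigma_u$. Let $\hat\Sigma_u^{Th}$ keep the entries of $\hat\Sigma_u$ that exceed $2\omega_n$ in absolute value.

**Corollary 1.** *In either case of Theorem 1, with the same probability, $\|\hat\Sigma_u^{Th}-\Sigma_u\|_{l_2}\le3s_n\omega_n$. If the smallest eigenvalue of $\Sigma_u$ is at least $b>0$ and $6s_n\omega_n\le b$, then also*
$$\|(\hat\Sigma_u^{Th})^{-1}-\Sigma_u^{-1}\|_{l_2}\le6s_n\omega_n/b^2.$$

Remarks on Theorem 1.

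1. The number of assets enters only through $t\asymp\log J$, so $J$ may be much larger than $n$.

2. In (i) the factors may be an arbitrary time series. Since $\ell_n\rho_n=o(n^{-1/2})$, the statistic $\sqrt n(\hat\sigma_{j,k}-\sigma_{j,k})$ has the same normal limit as if the errors were observed.

3. The estimators use the parameters of the class, and they involve exhaustive searches. We make no claim about computation.

## 4 Low Signal-to-Noise Ratio and Lower Bounds

### 4.1 Detecting an Oscillating Factor

A factor component that cannot be detected is counted as noise, and its variance becomes a bias in $\hat\Sigma_u$. The components that are hardest to detect oscillate rapidly along a smooth index. We first study this problem in its simplest form. We observe
$$dY(x)=\mu e^{\mathrm i\nu\varphi(x)}dx+dW(x),\qquad x\in[0,1]^d,$$
where the real and imaginary parts of $W$ are independent standard white noises. The frequency $\nu$ is known and the phase $\varphi\in\mathcal C^\beta(1)$ is unknown. We test the absence of a signal against a given amplitude $\mu>0$. The risk of a test is its size plus its largest type II error. Put
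$$\tau_0=\begin{cases}d/(2\beta),&\beta\le1,\\ d/2,&1\le\beta\le2,\\ d/\beta,&\beta\ge2.\end{cases}$$

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that the following holds for large $\nu$. If $\mu^2\ge C_\eta\nu^{\tau_0}$, some test has risk at most $\eta$. If $\beta\ne2$ and $\mu^2\le c_\eta\nu^{\tau_0}$, every test has risk at least $1-\eta$. For $\beta=2$ the last conclusion holds when $\mu^2\le c_\eta\nu^{d/2}/(\log\nu)^{d+1/2}$.*

The transition at $\beta=2$ has a simple interpretation. The phase has of order $\nu^{d/\beta}$ degrees of freedom, one for each cell of side $\nu^{-1/\beta}$. A cube that is $2^u$ cells wide contains $2^{ud}$ cells. On that cube the smoothness constraint lets the local frequency range over about $2^{u(\beta-1)d}$ distinguishable values. When $\beta>2$ the frequencies outnumber the cells, so evidence cannot be pooled across cells without estimating the phase.

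### 4.2 Main Theorem

Let $J\ge2$. Let $\mathcal P$ be the set of models (1) in which the $X_i$ are iid uniform, each $f_j\in\mathcal G$, and the errors are Gaussian and independent of the factors. We further require that $\Sigma_u$ has eigenvalues in $[1/2,2]$ and that $s_n\le2$. Set $\underline\rho_n=\rho_n$ if $\beta\ne2$, and $\underline\rho_n=\rho_n/\log^Cn$ if $\beta=2$.

**Theorem 3.** *Let $1\le m\le d$ and $\beta,\gamma>0$ be arbitrary, and let $K$ be sufficiently large. For large $n$ and $j,k\in\{1,2\}$:*

*(i)* $\displaystyle\inf_{\hat T}\sup_{\mathcal P}P\big(|\hat T-s_{j,k}|\ge c\underline\rho_n\big)\ge1/3.$

*(ii) For $T=\sigma_{j,k}$ and for $T=(\Sigma_u^{-1})_{j,k}$,*
$$\inf_{\hat T}\sup_{\mathcal P}P\big(|\hat T-T|\ge c(n^{-1/2}+\underline\rho_n)\big)\ge1/3.$$

*(iii) Within $\mathcal P$, every test of $f_1=0$ against $\|f_1\|_2^2\ge c\underline\rho_n$ has risk at least $2/3$.*

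*Together with Theorem 1, this shows that the minimax rate for an entry of $\Sigma_u$ is $n^{-1/2}+n^{-2/(2+A)}$ up to logarithms. The rate is exact when $\beta\ne2$ and either $\gamma\le1$ or $\beta\le\beta_c$.*

Remarks on Theorem 3.

1. For $\beta\le\beta_c$ we have $\rho_n=n^{-4\bar\beta/(4\bar\beta+d)}$, where $\bar\beta=\min(\beta,\gamma,\beta\gamma)$. This is the classical rate for all $\bar\beta$-smooth functions of $d$ variables. For example, take $m=\gamma=1$, $d\ge2$ and $1<\beta<2$. The regression rate $n^{-2\beta/(2\beta+d)}$ improves with $\beta$, while $\rho_n=n^{-4/(4+d)}$ does not.

2. We have $\rho_n=\phi_n$ if and only if $\gamma\le1$ and $2\le\beta\le d/m$. Indeed, for $\gamma>1$ each term of $A_2$ is smaller than $D$. For $\gamma\le1$ we have $A=\tau/\gamma$ and $D=\max(d/\beta,m)/\gamma$, and the claim can be read from the table. In this region Proposition 1 is optimal up to logarithms. Outside it, $\rho_n$ is smaller than $\phi_n$ by a power of $n$.

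3. Root-$n$ estimation is possible if $A<2$ and impossible if $A>2$. For $m=\gamma=1$ the boundary is $\beta=d/4$ when $d\le3$ and $\beta=d/2$ when $d\ge5$.

4. The proof of (ii) also covers $\sigma_{1,2}/\sigma_{2,2}$, the coefficient in the partially linear regression of $Y_1$ on $Y_2$ and $X$. In the region of Remark 2, the $n^{-1/4}$ accuracy required by double machine learning (Chernozhukov et al., 2018) is therefore necessary for any root-$n$ method.

5. Part (iii) gives the smallest detectable signal-to-noise ratio. It is attained up to the factor $\ell_n$ by the statistic $n^{-1}\sum_iY_{1,i}^2-\hat\sigma_{1,1}$. By Theorem 1(i) when $A<2$, and by Theorem 1(ii) otherwise, this statistic equals $n^{-1}\sum_if_1(X_i)^2+O_p(\ell_n\rho_n+\|f_1\|_2/\sqrt n)$.

## 5 General Composite Functions

The optimality of deep learning residuals extends to any depth. Let $f=g_q\circ\dots\circ g_0$, where $g_l$ maps a cube in $\mathbb R^{d_l}$ to a cube in $\mathbb R^{d_{l+1}}$. Each component of $g_l$ lies in $\mathcal C^{\beta_l}(K)$ and depends on at most $t_l$ variables. This is the class of Schmidt-Hieber (2020), for which (2) holds with
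$$\phi_n=\max_ln^{-2\beta_l^*/(2\beta_l^*+t_l)},\qquad\beta_l^*=\beta_l\prod_{l'>l}(\beta_{l'}\wedge1).$$

**Theorem 4.** *Suppose that the maximum is attained at a layer $l_0$ with $\beta_{l_0}>2$ and $t_{l_0}\le\min(d_0,\dots,d_{l_0})$. Suppose also that some later layer has smoothness at most one. Then, for large $K$, parts (i) to (iii) of Theorem 3 hold for this class with $\phi_n$ in place of $\underline\rho_n$. Proposition 1 also holds, so deep learning residuals are optimal up to the factor $\log^3n$.*

All layers after $l_0$ may have width one. A single unknown Lipschitz transformation at the end of the network thus rules out any polynomial gain from bias correction.

## 6 Conclusions

We have found the minimax rate for the error covariance in non-linear index factor models. The composite form helps only when the indices are smoother than $\beta_c$. Deep learning residuals reproduce the infeasible sample covariance at the optimal rate when the link is at most Lipschitz and $2\le\beta\le d/m$.

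Some questions remain open. When $A\ge2$ and $A<D$, our upper bound assumes that the law of the factors is known. Logarithmic gaps remain at $\beta=2$, and when $\gamma>1$ and $\beta>\beta_c$. For deeper compositions, Theorem 4 gives a sufficient condition only.

# Appendix

## A Proofs of the Upper Bounds

Throughout the Appendix we write $a=d/\beta$.

**Proof of Proposition 1.** Fix $j,k$, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Put $\Delta=C(\phi_n\log^3n+t/n)$. Condition on the factors, and apply the subgaussian Hoeffding inequality with a union bound over the net in (2). Together with $\|u_j\|_n+\|u_k\|_n\le C$, this shows that with probability at least $1-Ce^{-t}$,
$$|\langle u_{j'},\tilde f-f_{k'}\rangle_n|\le\tfrac14\|\tilde f-f_{k'}\|_n^2+\Delta\quad\text{for all }\tilde f\in\mathcal N_n,\ j',k'\in\{j,k\}.$$
Let $e_j=\hat f_j-f_j$. Comparing the least squares criterion at $\hat f_j$ and at the approximant in (2) gives $\|e_j\|_n^2\le C\Delta$, and likewise for $k$. The $(j,k)$ entry of $\hat\Sigma_u^{DL}-S_u$ is
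$$\langle e_j,e_k\rangle_n-\langle u_j,e_k\rangle_n-\langle u_k,e_j\rangle_n,$$
which is therefore at most $C\Delta$ in absolute value. Take a union bound over the pairs. **Q.E.D.**

A *$(k,H)$-family*, with $k,H\ge1$, is a collection of at most $e^H$ linear spaces of bounded functions, each of dimension at most $k$. In the rest of this section
$$\delta=\rho_n^{1/2},\qquad\kappa=\delta^{-A}=n\rho_n.$$
The power of the logarithm in $\ell_n$ may increase from line to line.

**Lemma A.1.** *There are $L\le C\ell_n$ families $\mathcal V_1,\dots,\mathcal V_L$, with parameters $(k_l,H_l)$, such that $H_l+\sqrt{k_lH_l}\le C\ell_n\kappa$. Every $f\in\mathcal G$ is within uniform distance $C\ell_n\delta$ of $V_1+\dots+V_L$ for some choice of $V_l\in\mathcal V_l$.*

**Proof of Lemma A.1.** We use two classical facts about $\mathcal C^\beta(K)$ on $[0,1]^d$, valid for $0<r\le2$. The ball lies within uniform distance $r$ of a space of piecewise polynomials of dimension at most $Cr^{-a}$. It also has an $r$-net whose log-cardinality is at most $Cr^{-a}$ (Kolmogorov and Tikhomirov, 1961). Let $h^r$ be the point closest to $h$ in such a net of the admissible inner functions.

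**Step 1.** Let $A=A_1$. By the chain rule, $\mathcal G\subset\mathcal C^{\bar\beta}(C)$ with $\bar\beta=\min(\beta,\gamma,\beta\gamma)$. One space of dimension $C\delta^{-d/\bar\beta}=C\kappa^2$ suffices.

**Step 2.** From now on let $A=A_2$, and put $\epsilon=\delta^{1/\gamma}$. Then
$$\delta^{-a}\le\kappa^2,\qquad\epsilon^{-a}\le\kappa,\qquad\epsilon^{-a-m}\le\kappa^2. \tag{A.1}$$
If $\gamma\le1$, compose the step functions on a grid of mesh $\epsilon$ with $h^\epsilon$. This gives one family with $k\le C\epsilon^{-m}$ and $H\le C\epsilon^{-a}$, and the error is at most $C\epsilon^\gamma=C\delta$.

**Step 3.** Let $\gamma>1$. Extend $g$ to a $2\pi$-periodic function of comparable Hölder norm. By Jackson's theorem, $g=\sum_\zeta g_\zeta+O(\delta)$, where the sum runs over dyadic $\zeta\in[\epsilon,1]$. Here $g_\zeta$ belongs to the space $\mathcal T_\zeta$ of trigonometric polynomials of degree at most $1/\zeta$, and $\|g_\zeta\|_\infty\le C\zeta^\gamma$. By Bernstein's inequality, any such polynomial has first and second derivatives bounded by $C\zeta^{\gamma-1}$ and $C\zeta^{\gamma-2}$.

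We treat each $\zeta$ separately. Put $\eta=\delta\zeta^{1-\gamma}$ and $\bar r=\sqrt{\eta\zeta}$, so that $\eta\le\bar r\le\zeta$. We have
$$\zeta^{-m}\eta^{-a}\le\kappa^2,\qquad\bar r^{-a}\le\kappa. \tag{A.2}$$
Indeed, both left sides are power functions of $\zeta$, and at $\zeta=1$ and $\zeta=\epsilon$ the inequalities reduce to (A.1).

*Step 3a.* Let $\zeta^{-m}\ge\kappa$. Then $g_\zeta(h)=g_\zeta(h^\eta)+O(\delta)$. The spaces $\mathcal T_\zeta\circ h^\eta$ form a family with $k\le C\zeta^{-m}$ and $H\le C\eta^{-a}$. By (A.2), $kH\le C\kappa^2$ and $H\le C\kappa$.

*Step 3b.* Let $\zeta^{-m}<\kappa$. At the cost of an error $\delta$, replace $g_\zeta$ by a point $G$ of a $\delta$-net of the ball of radius $C\zeta^\gamma$ in $\mathcal T_\zeta$. This net has log-cardinality at most $C\zeta^{-m}\log n$. Since $\zeta^{\gamma-2}\bar r^2=\delta$, Taylor's formula gives
$$G(h)=\big[G(h^{\bar r})-\nabla G(h^{\bar r})\cdot h^{\bar r}\big]+\nabla G(h^{\bar r})\cdot h+O(\delta).$$
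The bracket is covered by a family with $k=1$ and $H\le C\kappa\log n$.

We split the second term in the manner of the paraproduct of Bony (1981). Let $r$ run through $\bar r,2\bar r,\dots$ up to the first value $r^*\ge\zeta$. Set $w_r=\nabla G(h^r)-\nabla G(h^{2r})$ for $r<r^*$, and $w_{r^*}=\nabla G(h^{r^*})$. Then
$$\nabla G(h^{\bar r})=\sum_rw_r,\qquad\|w_r\|_\infty\le C\zeta^{\gamma-2}r.$$
In $w_r\cdot h$, replace $h$ by a piecewise polynomial within distance $\bar r^2/r$. The error is $O(\delta)$. The result lies in a member of a family indexed by $w_r$, with
$$k\le C(r/\bar r^2)^a,\qquad H\le C(\zeta^{-m}\log n+r^{-a})\le C\kappa\log n.$$
Since $r/\bar r^2\le2/\eta$, (A.2) gives
$$kH\le C(\eta^{-a}\zeta^{-m}\log n+\bar r^{-2a})\le C\kappa^2\log n.$$
There are $O(\log^2n)$ pairs $(\zeta,r)$, which completes the proof. **Q.E.D.**

The next lemma handles spaces whose dimension exceeds $n$.

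**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be iid in $\mathbb R^k$, with mean $\mu$ and $EZ_iZ_i'\preceq I$. Let $1\le H\le cn$ and $R=\sqrt{(k+H)/n}$. There are estimators $\hat\mu$ and $\hat Q$ such that, with probability at least $1-Ce^{-H}$,*
$$\|\hat\mu-\mu\|\le CR,\qquad\big|\hat Q-\|\mu\|^2\big|\le C(\|\mu\|+R)\sqrt{H/n}.$$

**Proof of Lemma A.2.** The first statement is Theorem 1 of Lugosi and Mendelson (2019). For the second, divide the first half of the sample into $B=\lceil C_0H\rceil$ equal blocks with means $M_b$, where $C_0$ is large.

We first recall their block argument. Let $\varphi(y)=\min\{1,(2y/(C_1R)-1)_+\}$. By Chebyshev's inequality, symmetrization and contraction,
$$E\sup_{\|w\|=1}\frac1B\sum_b\varphi(\langle M_b-\mu,w\rangle)\le\frac{CB}{nC_1^2R^2}+\frac{C\sqrt{k/n}}{C_1R}\le\frac14$$
for large $C_1$. By the bounded differences inequality, the following holds with probability at least $1-e^{-H}$. For every unit vector $w$, fewer than $B/2$ blocks have $\langle M_b-\mu,w\rangle>C_1R$.

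For a set $I$ of at least $B/2$ blocks, let $M_I$ be the point of least norm in the convex hull of $\{M_b:b\in I\}$. By separation, this hull meets the ball of radius $C_1R$ around $\mu$. Hence $\|M_I\|\le\|\mu\|+C_1R$.

Let $G^*$ be the set of blocks with $|\langle M_b,\mu\rangle-\|\mu\|^2|\le C\|\mu\|\sqrt{H/n}$. The inequalities of Chebyshev and Hoeffding give $|G^*|\ge3B/4$ with probability at least $1-e^{-H}$.

From the second half of the sample, compute the median of $\lceil C_0B\rceil$ block means of $\langle M_I,Z_i\rangle$, and call it $T(I)$. A union bound over the at most $2^B$ sets shows that, with probability at least $1-e^{-H}$,
$$|T(I)-\langle M_I,\mu\rangle|\le C\|M_I\|\sqrt{H/n}\quad\text{for all }I.$$
So $T(I)$ has the claimed accuracy whenever $I\subset G^*$. Define
$$\hat Q=\max_{|G|\ge3B/4}\ \min_{I\subset G,\ |I|\ge B/2}T(I).$$
The choice $G=G^*$ bounds $\hat Q$ from below. The choice $I=G\cap G^*$ bounds it from above. **Q.E.D.**

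**Proof of Theorem 1.** By polarization and a union bound, it suffices to estimate $v=Ee_i^2$ in the model $Y_i=F(X_i)+e_i$. Here $F=f_j\pm f_k$ and $e_i=u_{j,i}\pm u_{k,i}$.

The class $\mathcal G$ is symmetric. Repeat each family of Lemma A.1 four times, so that sums of four members of $\mathcal G$ are approximated. Order the families so that $H_1\le\dots\le H_L$, and let $\mathcal V$ consist of all sums $V=V_1+\dots+V_L$.

Given an inner product, let $W_l$ be the orthogonal complement of $V_1+\dots+V_{l-1}$ in $V_1+\dots+V_l$. Then $P_V=\sum_lP_{W_l}$ and $\dim W_l\le k_l$. There are at most $e^{lH_l}$ possible spaces $W_l$. Put $\bar H_l=l(H_l+1)+t$. Events of probability $Ce^{-\bar H_l}$, one for each possible $W_l$, have total probability at most $Ce^{-t}$. Moreover,
$$\sum_l\Big(\bar H_l+\sqrt{k_l\bar H_l}\Big)\le Ct\ell_n\kappa. \tag{A.3}$$

(i) Condition on the factors and use the inner product of $\mathbb R^n$. Since $A<2$, we have $r=\operatorname{rank}P_V\le C\ell_n\kappa^2\le n/2$ for large $n$. With $s=\|e\|^2/n$,
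$$\|(I-P_V)Y\|^2-(n-r)s=\|(I-P_V)F\|^2+2e'(I-P_V)F-(e'P_Ve-rv)+r(s-v).$$
With probability at least $1-Ce^{-t}$, three bounds hold for all $V$.

- The Hanson-Wright inequality (Rudelson and Vershynin, 2013), applied to each $P_{W_l}$, bounds $|e'P_Ve-rv|$ by a multiple of (A.3).
- Hoeffding's inequality gives $2|e'(I-P_V)F|\le\|(I-P_V)F\|^2+C\bar H_L$.
- Bernstein's inequality gives $r|s-v|\le C\sqrt{rt}$, which is also at most a multiple of (A.3).

The left side therefore lies between $-Ct\ell_n\kappa$ and $2\|(I-P_V)F\|^2+Ct\ell_n\kappa$. For some $V$ we have $\|(I-P_V)F\|^2\le C\ell_nn\delta^2$. Dividing by $n-r$ and minimizing gives $|\hat v-s|\le Ct\ell_n\rho_n$.

(ii) Use the known inner product of $L^2(P_X)$. If $\Phi$ is an orthonormal basis of $W_l$, the mean of $Z_i=Y_i\Phi(X_i)$ is the coordinate vector of $P_{W_l}F$. Also $EZ_iZ_i'\preceq CI$. Put $R_l=\sqrt{(k_l+\bar H_l)/n}$.

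On the first half of the sample, Lemma A.2 estimates every $P_{W_l}F$ within $CR_l$. Choose $\hat F$ in a countable dense subset of $\mathcal G+\mathcal G$ whose projections are within $2CR_l$ of all these estimates. Such a choice exists on the event just described. The difference $F_1=F-\hat F$ then satisfies $\|P_{W_l}F_1\|\le3CR_l$ for all $W_l$.

On the second half, apply Lemma A.2 to the responses $Y_i-\hat F(X_i)$. This yields $\hat Q_{W_l}$ with
$$\big|\hat Q_{W_l}-\|P_{W_l}F_1\|^2\big|\le C\Big(\bar H_l+\sqrt{k_l\bar H_l}\Big)\Big/n.$$
Since $F_1$ is a sum of four members of $\mathcal G$,
$$\|F_1\|^2-C\ell_n\delta^2\le\max_V\|P_VF_1\|^2\le\|F_1\|^2.$$
By (A.3), $\hat Q=\max_V\sum_l\hat Q_{W_l}$ is within $Ct\ell_n\rho_n$ of $\|F_1\|^2$. By Bernstein's inequality, the average of $(Y_i-\hat F(X_i))^2$ over the second half is within $C\sqrt{t/n}$ of $v+\|F_1\|^2$. Subtracting $\hat Q$ from this average gives the estimator. **Q.E.D.**

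**Proof of Corollary 1.** We argue as in Bickel and Levina (2008). When $\|\hat\Sigma_u-\Sigma_u\|_\infty\le\omega_n$, zero entries are estimated by zero and all other entries have error at most $3\omega_n$. The spectral norm of a symmetric matrix is at most its largest absolute row sum. The second claim follows from the resolvent identity, since $\hat\Sigma_u^{Th}\succeq(b/2)I$. **Q.E.D.**

## B Proofs of the Lower Bounds

We use the second moment method (Ingster and Suslina, 2003) and the following standard bound. Let $\zeta_i$ be independent centered complex variables with $|\zeta_i|\le2$. Let $y_i$ be vectors in a Hilbert space, with Gram matrix $G$. Then
$$E\exp\Big(s\Big\|\sum_i\zeta_iy_i\Big\|^2\Big)\le\exp(Cs\operatorname{tr}G)\quad\text{for }0\le s\|G\|_{l_2}\le c. \tag{B.1}$$
To see this, write $\exp(s\|y\|^2)=E\exp(\sqrt{2s}\,\mathrm{Re}\langle y,Z\rangle)$ with $Z$ a standard Gaussian vector. Hoeffding's lemma then bounds the left side by $\det(I-8sG)^{-1}$.

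### B.1 A Random Index

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $\mathcal Q_l$ be the dyadic cubes of side $2^{-l}$ in $[0,1]^d$. For $Q\in\mathcal Q_l$ with lower corner $x_Q$, put $\chi_Q(x)=\chi(2^l(x-x_Q))$. The *colour* of $Q$ is $2^lx_Q$ modulo 3. The function $\chi_Q$ vanishes outside $Q$ and its neighbours. Distinct cubes of the same colour are not adjacent and have no common neighbour.

Let the offsets $U_Q$ be uniform on $[0,2\pi]$ and the slopes $\Omega_Q$ be uniform on $[-1,1]^d$, all independent. For an integer $L\ge1$, define
$$\xi(x)=\sum_{l=0}^L\alpha_l\sum_{Q\in\mathcal Q_l}\chi_Q(x)\big[U_Q+2^l\Omega_Q\cdot(x-x_Q)\big],$$
where
$$\alpha_l=c_0w_l2^{-l\beta},\qquad w_l=(1+\min(l,L-l))^{-2}.$$
Level $l$ has Hölder norm at most $Cc_0w_l$, and $\sum_lw_l<4$. We fix $c_0<1$ so small that $\xi\in\mathcal C^\beta(1)$ and, if $\beta>1$, $\|\nabla\xi\|_\infty\le1/(2d)$. Let $\xi_k$ be the sum of the levels $l\le k$. Let $\xi_k^\Omega$ be $\xi_k$ with all offsets set to zero.

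Write $x=(z,v)$, where $v$ holds the last $\bar d\ge1$ coordinates. We consider complex linear maps $\Gamma$ from $L^2([0,1]^d)$ to a Hilbert space with two properties:
$$\|\Gamma\phi\|^2\le C2^{-l\bar d}\|\phi\|_2^2\quad\text{if $\phi$ is supported in a cube of }\mathcal Q_l,\ l\ge0, \tag{B.2}$$
$$\int_{\mathbb R^{\bar d}}\|\Gamma(\phi e^{\mathrm i\omega\cdot v})\|^2d\omega\le C\|\phi\|_2^2. \tag{B.3}$$
The map $\Gamma\phi=\int\phi$ has both properties with $\bar d=d$, by the Cauchy-Schwarz inequality and Plancherel's theorem. A second example appears in Lemma B.3.

**Lemma B.1.** *Let $0\le k\le L$ and $\nu\ne0$, and let $b$ be a fixed function with $|b|\le1$. Put*
$$W=\sum_{Q\in\mathcal Q_k}\big\|\Gamma\big(1_Q\,b\,e^{\mathrm i\nu\xi_k^\Omega}\big)\big\|^2,\qquad B_k(\nu)=2^{-k(d+\bar d)}+\sum_{l=0}^k2^{-ld}(|\nu|\alpha_l2^l)^{-\bar d}.$$
*Then $Ee^{sW}\le e^{CsB_k(\nu)}$ whenever $0\le sB_k(\nu)\le c$.*

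**Proof of Lemma B.1.** Call the summands $W_Q$. By (B.2), $W_Q\le C2^{-k(d+\bar d)}$.

Let $R\in\mathcal Q_l$ contain $Q$. Since $\chi_R=1$ on $Q$, the last $\bar d$ coordinates of $\Omega_R$ enter $W_Q$ only through a factor $e^{\mathrm i\omega\cdot v}$ and a constant of modulus one. Here $\omega$ is uniform on a cube of side $2|\nu|\alpha_l2^l$. By (B.3), whatever the values of all other variables,
$$E_{\Omega_R}W_Q\le C2^{-kd}(|\nu|\alpha_l2^l)^{-\bar d}. \tag{B.4}$$

Let $W^{(l)}$ be the conditional expectation of $W$ given the levels $0,\dots,l$. Thus $W^{(k)}=W$ and $W^{(-1)}=EW$. Grouping the cubes by their ancestors gives $W^{(l)}=\sum_{R\in\mathcal Q_l}W_R^{(l)}$. We have $0\le W_R^{(l)}\le b_l$, where
$$b_k=C2^{-k(d+\bar d)},\qquad b_l=C2^{-ld}(|\nu|\alpha_{l+1}2^{l+1})^{-\bar d}\quad(l<k).$$
The second expression comes from (B.4) at level $l+1$. Using (B.4) at level zero as well, we get $EW+\sum_lb_l\le CB_k(\nu)$.

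Given the levels below $l$, the variable $W_R^{(l)}$ depends only on the slopes of $R$ and its neighbours. The terms of one colour are therefore conditionally independent. Apply Hölder's inequality over the $3^d$ colours, and use $e^y\le1+y+y^2$ for $0\le y\le1$. If $3^dsb_l\le1$, this gives
$$E\big[e^{sW^{(l)}}\mid\text{levels }0,\dots,l-1\big]\le\exp\big\{s(1+3^dsb_l)W^{(l-1)}\big\}.$$
Iterate from $l=k$ down to $l=0$. For small $c$ we have $\prod_l(1+2\cdot3^dsb_l)\le2$, so the parameter never exceeds $2s$. Hence $Ee^{sW}\le e^{2sEW}$. **Q.E.D.**

Let $\theta$ be a random function on $[0,1]^d$, and let $\theta'$ be an independent copy. We call $\theta$ *$\Lambda$-dispersed* if
$$E\exp\Big(\lambda\,\mathrm{Re}\Big[\varpi\int e^{\mathrm i(p\theta+p'\theta')}\Big]\Big)\le\exp(C\lambda^2/\Lambda^2) \tag{B.5}$$
for all nonzero integers $p,p'$, all complex $\varpi$ with $|\varpi|=1$, and all $0\le\lambda\le c\Lambda$.

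**Lemma B.2.** *(i) The function $\sum_{Q\in\mathcal Q_L}U_Q\chi_Q$ is $2^{Ld/2}$-dispersed.*

*(ii) The function $\xi/\alpha_L$ is $\Lambda$-dispersed, with $\Lambda=2^{L\beta\tau_0}$ if $\beta\ne2$ and $\Lambda=2^{Ld}/L^{d+1/2}$ if $\beta=2$.*

**Proof of Lemma B.2.** Condition on $\theta'$. The integral in (B.5) becomes $\int be^{\mathrm ip\theta}$ with $|b|\le1$. By Hölder's inequality we may assume that $b$ is supported on the cubes of $\mathcal Q_L$ of one colour, at the cost of multiplying $\lambda$ by $3^d$. Condition on the offsets of all other cubes, at all levels, and absorb them into $b$.

Each remaining offset contributes a centered factor $e^{\mathrm ipU_Q}$ to the integral over $Q$. By Hoeffding's lemma, the expectation over these offsets is at most $e^{C\lambda^2W}$. Here $W$ is the sum of the squared moduli of the integrals over the cubes. We always have $W\le2^{-Ld}$. This proves (i), and it proves (ii) for $\beta\le1$.

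For $\beta>1$, apply Lemma B.1 with $\Gamma\phi=\int\phi$, $k=L$ and $\nu=p/\alpha_L$. We have
$$B_L(\nu)\le2^{-2Ld}+\sum_{l=0}^Lw_l^{-d}\,2^{-2ld-(L-l)\beta d}.$$
If $\beta\ne2$, the powers of two decrease geometrically away from one end of the sum. The factor $w_l^{-d}$ grows at most polynomially in the distance from that end. Hence $B_L(\nu)\le C2^{-Ld\min(\beta,2)}=C\Lambda^{-2}$. If $\beta=2$, then $B_L(\nu)\le CL^{2d+1}2^{-2Ld}=C\Lambda^{-2}$. **Q.E.D.**

**Proof of Theorem 2.** For the lower bound, take the largest $L$ with $1/\alpha_L\le\nu$, and set $\varphi=\xi/(\nu\alpha_L)$. Then $\varphi\in\mathcal C^\beta(1)$ and $2^{L\beta}\asymp\nu$. Under the null, the likelihood ratio of the resulting mixture has second moment
$$E\exp\Big(\mu^2\,\mathrm{Re}\int e^{\mathrm i\nu(\varphi-\varphi')}\Big).$$
By Lemma B.2(ii), this is at most $1+\eta^2$ when $c_\eta$ is small. The total variation distance is then at most $\eta$.

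For the upper bound we use two tests. First, divide the domain into $N\asymp\nu^{d/(\beta\wedge1)}$ cubes on which $\nu\varphi$ varies by at most one. The chi-square statistic of the normalized cube integrals has $2N$ degrees of freedom and noncentrality at least $\mu^2\cos^2(1)$. It succeeds when $\mu^2\ge C_\eta\sqrt N$.

Second, maximize $\mathrm{Re}\int e^{-\mathrm i\nu\bar\varphi}dY$ over a $1/\nu$-net of $\mathcal C^\beta(1)$. Under the null this is a maximum of at most $\exp(C\nu^{d/\beta})$ standard normal variables. Under the alternative one of them has mean at least $\mu\cos(1)$. This test succeeds when $\mu^2\ge C_\eta\nu^{d/\beta}$. The smaller of the two exponents is $\tau_0$. **Q.E.D.**

### B.2 A Random Link over Random Indices

In this subsection $\beta>2$ and $a<m$. Put $\bar d=d-m$ and $\varsigma=\min(a,\bar d)$, so that $\tau=(m+\varsigma)/2$. Let
$$h(z,v)=z+(\xi^{(1)},\dots,\xi^{(m)})(z,v),$$
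with independent copies of $\xi$. Put $\epsilon=2^{-L\beta}$, and divide $\mathbb R^m$ into cubes $T$ of side $\epsilon$, with bumps $\chi_T$ and colours defined as before. Let $\Theta=\sum_T\vartheta_T\chi_T$, where the $\vartheta_T$ are iid uniform on $[0,2\pi]$ and independent of $h$.

**Lemma B.3.** *The function $\Theta\circ h$ is $\epsilon^{-\tau}$-dispersed.*

**Proof of Lemma B.3.** For each $v$, the map $z\mapsto h(z,v)$ differs from the identity by a map with Lipschitz constant at most $1/2$. It is therefore injective, and its Jacobian is bounded above and below. In particular $\mathrm{vol}\{h\in T\}\le C\epsilon^m$. For an independent copy $h'$, define
$$\mathcal R=\sum_{T,T'}\mathrm{vol}\{h\in T,\ h'\in T'\}^2.$$

**Step 1.** We reduce the lemma to the Orlicz norm bound
$$\|\mathcal R\|_{\psi_1}\le C\epsilon^{m+\varsigma}. \tag{B.6}$$
By Hölder's inequality, we may restrict the integral in (B.5) to the set where $h$ lies in cubes of one fixed colour and $h'$ lies in cubes of one fixed colour. Condition on $h$, $h'$ and the variables $\vartheta_T,\vartheta'_{T'}$ of the other colours. The integral takes the form
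$$\sum_{T,T'}e^{\mathrm ip\vartheta_T}e^{\mathrm ip'\vartheta'_{T'}}M_{T,T'},\qquad|M_{T,T'}|\le\mathrm{vol}\{h\in T,h'\in T'\}.$$
The absolute row and column sums of $M$ are at most $C\epsilon^m$, so $\|M\|_{l_2}\le C\epsilon^m$. Apply Hoeffding's lemma to $\vartheta$ and then (B.1) to $\vartheta'$. For $\lambda\le c\epsilon^{-m}$, the left side of (B.5) is at most $E\exp(C\lambda^2\mathcal R)$. Since $\tau\le m$, the lemma follows from (B.6) and Jensen's inequality.

If $\bar d=0$, then (B.6) holds because $\mathcal R\le C\epsilon^m$. Assume from now on that $\bar d\ge1$, and fix $h'$.

**Step 2.** Let $\Gamma\phi\in L^2(\mathbb R^m)$ be the density of the image of $\phi(x)dx$ under $h'$. Thus $\Gamma\phi(y)=\int\tilde\phi(y,v)dv$. Here $\tilde\phi(y,v)$ equals $\phi/|\det\partial_zh'|$ at the point $(z,v)$ with $h'(z,v)=y$, and equals zero if there is no such point. We have $\|\tilde\phi\|_2\le C\|\phi\|_2$. The Cauchy-Schwarz inequality and Plancherel's theorem in $v$ give (B.2) and (B.3).

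For a finite measure $\pi$ on $\mathbb R^m$, integration against the Fejér kernel gives Esseen's inequality
$$\sum_T\pi(T)^2\le C\epsilon^m\int_{|\nu|_\infty\le1/\epsilon}|\hat\pi(\nu)|^2d\nu.$$
Apply it to the image under $h$ of Lebesgue measure on $\{h'\in T'\}$. For this measure $\hat\pi(\nu)=\int_{T'}\Gamma(e^{\mathrm i\nu\cdot h})$. Using the Cauchy-Schwarz inequality and summing over $T'$, we obtain
$$\mathcal R\le C\epsilon^{2m}\int_{|\nu|_\infty\le1/\epsilon}\|\Gamma(e^{\mathrm i\nu\cdot h})\|^2d\nu. \tag{B.7}$$

**Step 3.** For real $\nu\ne0$, let $N_k(\nu)$ be the supremum over $|b|\le1$ of the $\psi_2$-norm of $\|\Gamma(be^{\mathrm i\nu\xi_k})\|$. With $\xi_{-1}=0$ we have $N_{-1}\le C$. Conditioning on level $k$ shows that $N_k\le N_{k-1}$. We claim that
$$N_k\le C\big(2^{-kd/2}+|\nu|^{-\bar d/2}\big)+\frac{C}{|\nu|\alpha_k}N_{k-1}\quad\text{if }|\nu|\alpha_k\ge1. \tag{B.8}$$

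By the triangle inequality we may restrict $b$ to the cubes of $\mathcal Q_k$ of one colour. Let $\xi^\circ$ be $\xi_k$ with the offsets of these cubes set to zero. Put
$$y_Q=\Gamma(1_Qbe^{\mathrm i\nu\xi^\circ}),\qquad\bar\zeta=Ee^{\mathrm i\nu\alpha_kU_Q},\qquad\zeta_Q=e^{\mathrm i\nu\alpha_kU_Q}-\bar\zeta.$$
Then
$$\Gamma(be^{\mathrm i\nu\xi_k})=\sum_Q\zeta_Qy_Q+\bar\zeta\,\Gamma(be^{\mathrm i\nu\xi^\circ}).$$
We have $|\bar\zeta|\le1/(|\nu|\alpha_k)$. Conditioning on level $k$ therefore bounds the $\psi_2$-norm of the last term by $N_{k-1}/(|\nu|\alpha_k)$.

The map $\Gamma$ is bounded and the cubes are disjoint, so the Gram matrix of the $y_Q$ has norm at most $C2^{-kd}$. Given the other offsets, its trace has the form $W$ of Lemma B.1. By (B.1) and that lemma, the first term has $\psi_2$-norm at most $C(2^{-kd}+B_k(\nu))^{1/2}$.

It remains to bound $B_k(\nu)$. The $l$-th term of its sum is at most
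$$C|\nu|^{-\bar d}(1+l)^{2\bar d}\,2^{l(\bar d(\beta-1)-d)}.$$
If $\bar d(\beta-1)<d$, these terms sum to at most $C|\nu|^{-\bar d}$. Otherwise we use $|\nu|\ge2^{k\beta}$, and they sum to at most $C(1+k)^{2\bar d+1}2^{-k(d+\bar d)}\le C2^{-kd}$. This proves (B.8).

**Step 4.** Fix $a'\in(a,m)$. We show that
$$N_L(\nu)^2\le C\epsilon^\varsigma(\epsilon|\nu|)^{-a'}\quad\text{for }0<|\nu|\le1/\epsilon. \tag{B.9}$$
If $|\nu|\alpha_0<1$, the right side is bounded below and (B.9) follows from $N_L\le C$. Otherwise let $k$ be the largest level with $|\nu|\alpha_k\ge1$. Since $c_0<1$, we have $k<L$.

For $0\le u\le k$ we have $w_{k-u}\ge w_k(1+u)^{-2}$, and hence
$$|\nu|\alpha_{k-u}\ge2^{u\beta}(1+u)^{-2}\ge1.$$
We may therefore iterate (B.8) down to $N_{-1}$. The products $\prod_{i<u}C2^{-i\beta}(1+i)^2$ decay faster than any exponential in $u$. It follows that
$$N_L^2\le N_k^2\le C(2^{-kd}+|\nu|^{-\bar d}).$$
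Since $|\nu|\alpha_{k+1}<1$ and $d/a'<\beta$,
$$\epsilon|\nu|\le C(1+L-k)^22^{-(L-k)\beta}\le C2^{-(L-k)d/a'}.$$
Hence $2^{-kd}=\epsilon^a2^{(L-k)d}\le C\epsilon^\varsigma(\epsilon|\nu|)^{-a'}$. As $1\le|\nu|\le1/\epsilon$, we also have $|\nu|^{-\bar d}\le|\nu|^{-\varsigma}\le\epsilon^\varsigma(\epsilon|\nu|)^{-a'}$. This proves (B.9).

For a vector $\nu$ in (B.7), condition on every $\xi^{(i)}$ except one for which $|\nu_i|$ is largest. The integrand then has $\psi_1$-norm at most $N_L(|\nu|_\infty)^2$. Minkowski's inequality and (B.9) give
$$\|\mathcal R\|_{\psi_1}\le C\epsilon^{m+\varsigma}\int_{[-1,1]^m}|y|_\infty^{-a'}dy.$$
The integral is finite because $a'<m$. The bound is uniform in $h'$, so (B.6) holds. **Q.E.D.**

### B.3 From Detection to Covariance Estimation

We hide the signal in the noise by matching moments, an idea used by Wang et al. (2008). Let $Z$ be standard normal and fix an integer $M\ge2$. There is a smooth $2\pi$-periodic function $\psi$ such that the mean of $\psi^r$ over a period equals $EZ^r$ for $0\le r\le M$.

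To construct it, take the $M+1$ nodes and the positive weights of Gauss-Hermite quadrature. Let $\psi$ equal the nodes on $M+1$ arcs. Join the arcs by fixed smooth transitions, rescaled to total relative length $\eta$. The moment conditions form a Vandermonde system for the relative lengths of the arcs. Its solution tends to the quadrature weights as $\eta\to0$, so it is positive for small $\eta$.

**Lemma B.4.** *Let $\theta$ be $\Lambda$-dispersed, and put $f=\delta\psi(\theta)$. Consider $n$ observations with iid uniform $X_i$. Under $P_0$, the $Y_i$ are standard normal and independent of the $X_i$. Under $P_1$, we draw $f$ once and set $Y_i=f(X_i)+e_i$, with independent $e_i\sim N(0,1-\delta^2)$. Suppose that $n\delta^2\to\infty$, $n\delta^{2M+2}\to0$ and $n\delta^2\le c_2\Lambda$ for a small constant $c_2$. Then, for large $n$, the total variation distance between $P_0$ and $P_1$ is at most $1/10$. Moreover, $\|f\|_2^2/\delta^2\to1$ in probability.*

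**Proof of Lemma B.4.** Let $\mathrm{He}_r$ be the Hermite polynomials. By Mehler's formula, the likelihood ratio of $N(\delta w,1-\delta^2)$ to $N(0,1)$ at $y$ is $\sum_{r\ge0}\delta^r\mathrm{He}_r(w)\mathrm{He}_r(y)/r!$. By orthogonality,
$$1+\chi^2(P_1,P_0)=E\Big(1+\int\Psi(\theta,\theta')\Big)^n\le E\exp\Big(n\int\Psi(\theta,\theta')\Big),$$
where
$$\Psi(\theta,\theta')=\sum_{r\ge1}\frac{\delta^{2r}}{r!}\mathrm{He}_r(\psi(\theta))\,\mathrm{He}_r(\psi(\theta'))=\sum_{p,p'}c_{p,p'}e^{\mathrm i(p\theta+p'\theta')}.$$
The sum of the absolute Fourier coefficients is a submultiplicative norm, and $\mathrm{He}_r(w)=E(w+\mathrm iZ)^r$. So this norm of $\mathrm{He}_r(\psi)$ is at most $C^r\sqrt{r!}$. Hence $\sum|c_{p,p'}|\le C\delta^2$.

For $1\le r\le M$, the function $\mathrm{He}_r(\psi)$ has mean zero. The coefficients with $pp'=0$ therefore sum to at most $C\delta^{2M+2}$ in absolute value. Apply Jensen's inequality to the other terms, with weights proportional to $|c_{p,p'}|$, and then use (B.5). This gives
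$$1+\chi^2(P_1,P_0)\le\exp\big(Cn\delta^{2M+2}+Cn^2\delta^4/\Lambda^2\big),$$
which proves the first claim.

For the second claim, let $p\ne0$ and $\mathcal K(x,x')=Ee^{\mathrm ip(\theta(x)-\theta(x'))}$. By (B.5),
$$\Big(E\Big|\int e^{\mathrm ip\theta}\Big|^2\Big)^2\le\iint|\mathcal K|^2=E\Big|\int e^{\mathrm ip(\theta-\theta')}\Big|^2\le C\Lambda^{-2}\to0.$$
The Fourier series of $\psi^2$ converges absolutely and has constant term one. The claim follows. **Q.E.D.**

**Proof of Theorem 3.** Take $M>\max(2,A/2)$ and a small constant $c_1$. Recall that $A=\max(a/2,\tau/\gamma)$. We choose $f=\delta\psi(\theta)$ in one of three ways.

1. If $A=a/2$, take $\theta$ from Lemma B.2(i) and $\delta=c_12^{-L\beta}$. The first index is $f$ itself, and $g(y)=y_1$.
2. If $A>a/2$, and either $\beta\le2$ or $a\ge m$, then $\tau=\tau_0$. Take $\theta=\xi/\alpha_L$ and $\delta=c_1\alpha_L^\gamma$. The first index is $\xi$, and $g(y)=\delta\psi(y_1/\alpha_L)$.
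3. Otherwise take $\theta=\Theta\circ h$ from Lemma B.3 and $\delta=c_1\epsilon^\gamma$. The indices are $h$, and $g=\delta\psi(\Theta)$.

Unused indices are zero. In each case $f\in\mathcal G$ by scaling, and $\theta$ is $\Lambda$-dispersed with $\Lambda\asymp\delta^{-A}$. The only exception is the loss of a power of $L$ in the second case when $\beta=2$.

Let $L$ be the least integer with $n\delta^2\le c_2\Lambda$. Then $c\underline\rho_n\le\delta^2\le C\rho_n$, and Lemma B.4 applies.

Put $\iota=(1,1,0,\dots,0)'/\sqrt2$. Under the null, let all $f_j=0$ and $\Sigma_u=I$. Under the alternative, let
$$Y_i=\iota f(X_i)+u_i,\qquad\Sigma_u=I-\delta^2\iota\iota'.$$
All these models belong to $\mathcal P$. The component of $Y_i$ orthogonal to $\iota$ is independent of $(X_i,\iota'Y_i)$ and has the same law under both hypotheses. By Lemma B.4, the two error probabilities of any test sum to at least $9/10$.

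For $j,k\in\{1,2\}$, the values of $\sigma_{j,k}$ under the two hypotheses differ by $\delta^2/2$. The values of $(\Sigma_u^{-1})_{j,k}$ differ by at least as much. This gives the term $\underline\rho_n$ in (ii). The term $n^{-1/2}$ follows from comparing $\Sigma_u=I$ with $\Sigma_u=I-cn^{-1/2}\iota\iota'$ when all $f_j=0$.

For (i), the quantity $n^{-1}\sum_iY_{j,i}Y_{k,i}-s_{j,k}$ is zero under the null. Under the alternative it equals
$$\frac1{2n}\sum_if(X_i)^2+O_p(\delta/\sqrt n)=\delta^2\big(\tfrac12+o_p(1)\big).$$
Given $\hat T$, reject when $n^{-1}\sum_iY_{j,i}Y_{k,i}-\hat T>\delta^2/4$. Outside an event of vanishing probability, this test errs only if $|\hat T-s_{j,k}|\ge\delta^2/8$. This proves (i).

Part (iii) follows because $\|f_1\|_2^2\ge\delta^2/4$ with probability tending to one under the alternative. **Q.E.D.**

**Proof of Theorem 4.** The proof of Proposition 1 uses only (2), so it applies unchanged.

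For the lower bound, let $l_1$ be the first layer after $l_0$ with $\beta_{l_1}\le1$. The layers before $l_0$ pass on the first $t_{l_0}$ coordinates. Layer $l_0$ computes $\xi$, built with dimension $t_{l_0}$ and smoothness $\beta_{l_0}$. The layers between $l_0$ and $l_1$ pass on this value. Layer $l_1$ computes $y\mapsto c_1\alpha_L^{\beta_{l_1}}\psi(y/\alpha_L)$.

A later layer with $\beta_l\ge1$ is the identity. A later layer with $\beta_l<1$, whose input is bounded by $\eta$, computes
$$y\mapsto\eta^{\beta_l-1}\max\{-\eta,\min(y,\eta)\}.$$
This map has Hölder constant at most two and is linear on the range of its input.

The composition is $\delta\psi(\xi/\alpha_L)$, with $\delta\asymp2^{-L\beta_{l_0}^*}$. By Lemma B.2(ii), its phase is $2^{Lt_{l_0}}$-dispersed. The least $L$ with $n\delta^2\le c_22^{Lt_{l_0}}$ gives $\delta^2\asymp\phi_n$. With $M$ large enough, the rest of the proof of Theorem 3 applies. **Q.E.D.**
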